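Claude

*Autonomous unpublished manuscript*

Statistics

# Gaussian bias and exact integrated $\mathbb L^q$ errors in kernel regression for smooth functionals of Brownian curves

**Abstract**

We consider the functional kernel estimator of a smooth regression operator at a new curve, for samples whose α-mixing coefficients decay faster than every power. For Brownian curves compared in the uniform norm, the bias is of order $h^2$ and itself obeys a central limit theorem. This yields Student confidence intervals of length $O_{\mathbb P}(1/\log n)$ without undersmoothing, valid on average over new curves at which the gradient does not vanish. We obtain the exact integrated $\mathbb L^q$ errors in this case, and also for Gaussian curves with polynomial spectrum in a Hilbert space. For independent Brownian curves and a smooth, non-constant, almost surely nonzero operator, the smallest error is asymptotic to $c/\log n$ with the uniform norm and to $c'/(\log n)^2$ with the $L^2$ norm.

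**Résumé**

**Biais gaussien et erreurs $\mathbb L^q$ intégrées en régression sur des courbes browniennes.** Pour un opérateur régulier, des courbes browniennes et la norme uniforme, le biais de l'estimateur à noyau en une nouvelle courbe vérifie un théorème limite central. Sous une condition de mélange rapide, on en déduit des intervalles de confiance valables en moyenne et un équivalent des erreurs $\mathbb L^q$ intégrées. Ces erreurs sont aussi calculées dans le cas gaussien hilbertien à spectre polynomial.

## 1. Introduction

Let $Y=r(X)+\epsilon$, where $Y$ is real and $X$ is a random curve in a normed space $E$. From $n$ possibly dependent copies $(X_i,Y_i)$, the operator $r$ is estimated by

$$\hat r_h(x)=\frac{\sum_{i=1}^nY_iK(\|X_i-x\|/h)}{\sum_{i=1}^nK(\|X_i-x\|/h)},\qquad \frac00:=0 .$$

Following Ferraty, Mas and Vieu [8], Delsol [5] obtained the limit law and the $\mathbb L^q$ errors of $\hat r_h(x)$ at a fixed $x$, and asked for integrated versions. In these works the bias is a multiple of $h\phi'(0)$, where $\phi(s)=\mathbb E[r(X)-r(x)\mid \|X-x\|=s]$. Confidence intervals are obtained by making it negligible. A recent extension of the pointwise theory is [17].

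For Brownian curves the available rate for a Lipschitz operator is $(\log n)^{-1/2}$, in the uniform norm as in the $L^2$ norm [9]. Logarithmic rates are unavoidable over Hölder classes [3,13], and in such infinite-dimensional problems the bias dominates the variance at the best bandwidth [4]. The integrated error therefore depends on the exact bias. In the smooth models below, however, $\phi'(0)$ vanishes at almost every curve where it exists, so the known expansion does not identify that bias.

We determine it here. In the uniform norm it is a sum of about $h^{-2}$ small contributions from the local oscillations of the new curve. It is asymptotically a mixture of Gaussian laws, and no fixed linear combination of proportional bandwidths cancels it. In the $L^2$ norm it is of order $h^4$ for sufficiently smooth operators. Two norms with the same small-ball exponent thus give different rates. To our knowledge, the limit law and the exact integrated errors are new.

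We assume more than a Lipschitz condition, so there is no conflict with [3,13]. Some regularity is needed in any case, since Gaussian ball averages of measurable functions may fail to converge [18].

## 2. Notation and main assumptions

From now on $X$ is a new curve, independent of the sample, and $X'$ is an independent copy of $X$. We write $\|\cdot\|_q$ for the $\mathbb L^q$ norm of a random variable, and set

$$F_x(h)=\mathbb P(\|X'-x\|\le h),\qquad r_h(x)=\frac{\mathbb E[r(X')K(\|X'-x\|/h)]}{\mathbb E[K(\|X'-x\|/h)]},\qquad R_q(h)=\|\hat r_h(X)-r(X)\|_q .$$

Thus $R_q(h)^q$ is the pointwise error integrated against the law of $X$. We assume throughout that $\mathbb E[\epsilon\mid X]=0$ and that

$$\text{the pairs }(X_i,Y_i)\text{ are α-mixing, with }\alpha(k)=O(k^{-j})\text{ for every }j,\tag{1}$$

$$\exists p>2,\ \exists M,\qquad \mathbb E\big[|\epsilon_i|^p\mid X_1,\dots,X_n\big]\le M\ \text{ a.s., for all } i\le n,\tag{2}$$

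$$K\text{ is Lipschitz and positive on }[0,1],\text{ and vanishes elsewhere}.\tag{3}$$

A map $\varphi$ between normed spaces is called *regular* if $\|\varphi(x)-\varphi(y)\|\le C(1+\|x\|+\|y\|)^C\|x-y\|$ for some $C$. We study two cases.

**Case (U): uniform norm.** Here $E=\{x\in C[0,1]:x(0)=0\}$. The law of $X$ has a density $f$ with respect to Wiener measure, $\log f$ is regular, and $f^{1+\varepsilon}$ is integrable for some $\varepsilon>0$. By the formulas of Girsanov and Itô, this covers diffusions started at $0$ with unit volatility, when the drift and its derivative are Lipschitz. The operator is

$$r(x)=G(I(x)),\qquad I(x)=\int_0^1g(t,x(t))\,dt .\tag{4}$$

Here $g(t,u)$ takes values in a separable Hilbert space $\mathbb H$, and $\nabla G$, $g$, $g'=\partial_ug$ and $g''=\partial_u^2g$ are regular. This class contains smooth linear, multiple-index and continuously additive models. It is nonparametric, since $I$ may be injective: take $g(t,u)=u\min(t,\cdot)\in L^2[0,1]$. We put

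$$\sigma^2(x)=\int_0^1\langle\nabla G(I(x)),g'(t,x(t))\rangle^2dt,\qquad \Delta_Lr(x)=\int_0^1\langle\nabla G(I(x)),g''(t,x(t))\rangle\,dt .$$

These are the squared $L^2$ norm of the gradient of $r$ and its Lévy Laplacian.

Dereich and Lifshits [7] proved that, under Wiener measure, $-h^2\log F_X(h)$ converges in probability to a constant $\gamma\in(0,\infty)$. We set $\rho=2$.

Two further universal constants are needed. Let $w$ be a two-sided Brownian motion. With $w$ frozen, condition a Brownian bridge $y$ on $[-L,L]$, from $w(-L)$ to $w(L)$, to stay within distance $1$ of $w$. We show in Section 6.2 that the first two moments of $y(t)-w(t)$ have limits $m(t)$ and $m_2(t)$ as $L\to\infty$. Define

$$\kappa^2=\int_{\mathbb R}\mathbb E[m(0)m(t)]\,dt,\qquad \beta=\mathbb E\big[m(0)^2-\tfrac12m_2(0)\big].$$

**Case (H): Hilbert norm.** Here $E$ is a separable Hilbert space and $X\sim N(0,\Sigma)$. The operator $\Sigma$ is injective, with eigenvalues $\lambda_k\sim\lambda k^{-a}$, $a>1$. We assume $\nabla r=\Sigma v$, where $v:E\to E$ is $C^1$ and $Dv$ is regular. We put

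$$\mathcal Lr(x)=\tfrac12\operatorname{tr}(\Sigma Dv(x))-\langle v(x),x\rangle ,$$

$$\rho=\frac2{a-1},\qquad D=\frac{(a+1)\pi(2\lambda)^{1/a}}{2a\sin(\pi/a)},\qquad \gamma=(a-1)\Big(\frac Da\Big)^{a/(a-1)} .$$

The operator $\mathcal L$ is the analogue of the classical finite-dimensional Nadaraya–Watson bias operator.

In both cases the critical bandwidth is $h_n^*=(\gamma/\log n)^{1/\rho}$. A sequence $h=h(n)$ is *admissible* if $h\to0$ and $\liminf h/h_n^*>1$.

## 3. Asymptotic normality

Let $W_0,W_1,\dots$ be independent $N(0,1)$ variables, independent of $X$. Convergence in law is called *stable* if it holds conditionally on every event $\{X\in A\}$ of positive probability.

**Theorem 3.1.** *The constant $\kappa$ is positive. Assume (1)–(3) and (U). Let $h_0,\dots,h_k$, $k\ge0$, be admissible sequences with $h_{j-1}/h_j\to0$ for $1\le j\le k$. Then, stably,*

$$\Big(\frac{\hat r_{h_j}(X)-r(X)}{h_j^2}\Big)_{0\le j\le k}\longrightarrow\big(\beta\,\Delta_Lr(X)+\kappa\,\sigma(X)W_j\big)_{0\le j\le k}.$$

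*The same limit holds with $r_{h_j}$ in place of $\hat r_{h_j}$.*

The limit involves neither the noise, nor the kernel, nor the dependence. Its Gaussian part comes entirely from the bias.

**Remark.** For almost every $x$ with $\sigma(x)>0$, the ratio $h^{-2}(r_h(x)-r(x))$ is unbounded above and below as $h\to0$. Otherwise we could condition on a set of positive probability on which it has a fixed one-sided bound for small $h$, and contradict stable convergence. So there is no pointwise bias constant at this scale, although there is an integrated one.

## 4. Asymptotic confidence intervals

Theorem 3.1 shows that larger bandwidths provide asymptotically independent replicates of the normalised error. For $k\ge2$, let $\bar U$ and $S^2$ be the mean and the unbiased sample variance of

$$U_j=h_j^{-2}\big(\hat r_{h_j}(X)-\hat r_{h_0}(X)\big),\qquad 1\le j\le k .$$

Let $t_\ell$ be the $(1+\ell)/2$ quantile of Student's law with $k-1$ degrees of freedom.

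**Corollary 4.1.** *Under the assumptions of Theorem 3.1, for every Borel set $A\subset\{\sigma>0\}$ with $\mathbb P(X\in A)>0$,*

$$\mathbb P\Big(\big|r(X)-\hat r_{h_0}(X)+h_0^2\bar U\big|\le t_\ell\,h_0^2S\sqrt{1+1/k}\ \Big|\ X\in A\Big)\to\ell .$$

*If $h_0=O(h_n^*)$, the length of the interval is $O_{\mathbb P}(1/\log n)$.*

Neither $\beta$, $\kappa$ nor any derivative of $r$ has to be known. For these curves, the undersmoothing condition of [5] gives intervals of length much larger than $(\log n)^{-1/2}$. Those intervals hold at a fixed curve, whereas our coverage is an average over $A$, in the spirit of Nychka [14].

## 5. Asymptotic expressions of integrated $\mathbb L^q$ errors

Define a scale $s(h)$ and a variable $Z$ by

$$\text{(U):}\quad s(h)=h^2,\quad Z=\beta\Delta_Lr(X)+\kappa\sigma(X)W_0;\qquad\quad \text{(H):}\quad s(h)=\frac{h^{2+\rho}}{\gamma\rho},\quad Z=\mathcal Lr(X).$$

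**Theorem 5.1.** *Assume (1)–(3), and (U) or (H). Let $r$ be non-constant and $1\le q<p$. Then $\|Z\|_q>0$, and:*

(i) *If $h$ is admissible, $R_q(h)\sim s(h)\|Z\|_q$.*

(ii) *If $\limsup h/h_n^*<1$, then $R_q(h)\to\|r(X)\|_q$.*

(iii) *If the pairs are independent and $\mathbb P(r(X)=0)=0$, then*
$$\inf_{h>0}R_q(h)\sim s(h_n^*)\,\|Z\|_q ,$$
*and every sequence attaining this equivalent satisfies $h\sim h_n^*$.*

In (iii), the optimal bandwidth is, to first order, the same for all $q$, $r$, $K$ and noise laws. In case (U), the polynomial expressions of [5, Section 5] evaluate $\mathbb E[|Z|^q\mid X]$ for integer $q$.

For example, let $X$ be a Brownian motion, so that $a=2$ and $\lambda=\pi^{-2}$. An operator $r(x)=G(\Sigma x)$ with $\nabla^2G$ regular belongs to both cases. Under the assumptions of (iii),

$$\inf_hR_q(h)\sim\frac{\gamma\,\|\beta\Delta_Lr(X)+\kappa\sigma(X)W_0\|_q}{\log n}\quad\text{(uniform norm)},\qquad \inf_hR_q(h)\sim\frac{9\,\|\mathcal Lr(X)\|_q}{64(\log n)^2}\quad(L^2\text{ norm}),$$

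where $\Delta_Lr=0$ in this example. The two cases also respond differently to bias reduction by extrapolation.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1(i), fix $1\le b_1<\dots<b_k$ and real numbers $c_i$ with sum $1$. Put $\tilde r=\sum_ic_i\hat r_{b_ih}$.*

(i) *In case (U) there is $\bar\kappa>0$, depending only on the $b_i$ and $c_i$, such that*
$$h^{-2}\|\tilde r(X)-r(X)\|_q\to\Big\|\beta\sum_ic_ib_i^2\,\Delta_Lr(X)+\bar\kappa\,\sigma(X)W_0\Big\|_q>0 .$$

(ii) *In case (H), if $\sum_ic_ib_i^{2+\rho}=0$, then $\|\tilde r(X)-r(X)\|_q=o(s(h))$.*

## 6. Proofs

The letter $\Pi$ denotes a bound of the form $C(1+\|X\|)^C$. It has moments of all orders. The symbols $O_*$ and $o_*$ denote estimates valid in every $\mathbb L^j$, $j<\infty$, as $h\to0$. An event is *rare* if its probability is $O(h^j)$ for every $j$. We write $\mathcal K$ for any family of kernels satisfying (3), with common bounds on $K$, on $1/K$ and on the Lipschitz constant.

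Standard facts on Gaussian measures are taken from [2]. In particular, $h\mapsto F_x(h)$ is log-concave for a Gaussian law. It is therefore continuous on $(0,\infty)$, and open and closed balls have the same measure.

### 6.1. Small balls and the stochastic term

**Lemma 6.1.** *In both cases, the event $\{|h^\rho\log F_X(h)+\gamma|>\varepsilon\}$ is rare for every $\varepsilon>0$.*

*Proof.* We first check convergence in case (H); such random-centre asymptotics are due to Dereich [6]. Let $\xi_k$ be the standardised coordinates of $X$. Then, almost surely as $t\to\infty$,

$$-\log\mathbb E\big[e^{-t\|X'-X\|^2}\mid X\big]=\frac12\sum_k\log(1+2t\lambda_k)+\frac12\sum_k\frac{2t\lambda_k\,\xi_k^2}{1+2t\lambda_k}\sim Dt^{1/a}.$$

Indeed, the strong law and Abel summation replace $\xi_k^2$ by $1$. The resulting Riemann sums involve $\int_0^\infty\log(1+u^{-a})du=\pi/\sin(\pi/a)$ and $\int_0^\infty(1+u^a)^{-1}du=\pi/(a\sin(\pi/a))$. De Bruijn's Tauberian theorem [1, Section 4.12] gives

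$$-\log F_X(h)\sim\sup_{t>0}\,(Dt^{1/a}-th^2)=\gamma h^{-\rho}.$$

Now let $X$ be Gaussian, in either case, and let $\Phi$ be the normal distribution function. By the Cameron–Martin formula and the Neyman–Pearson lemma, $x\mapsto\Phi^{-1}(F_x(h))$ is 1-Lipschitz in Cameron–Martin directions. It therefore deviates from its median by more than $u$ with probability at most $2e^{-u^2/2}$. That median is equivalent to $-\sqrt{2\gamma}\,h^{-\rho/2}$, which proves the claim. A similar concentration argument appears in [7].

Finally, the density $f$ changes $\log F_X(h)$ by at most $\Pi$, and it preserves rare events by Hölder's inequality. ∎

**Lemma 6.2.** *If $h$ is admissible and $q<p$, then $\|\hat r_h(X)-r_h(X)\|_q=O(h^j)$ for every $j$.*

*Proof.* Condition on $X$. Put $F=F_X(h)$, $\Delta_i=K(\|X_i-X\|/h)$ and $\Gamma_i=(Y_i-r_h(X))\Delta_i$. The $\Gamma_i$ are centred. The inequalities of Cauchy–Schwarz and Davydov give

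$$|\operatorname{Cov}(\Gamma_i,\Gamma_l)|+|\operatorname{Cov}(\Delta_i,\Delta_l)|\le\Pi\min\big(F,\alpha(|i-l|)^{1-2/p}\big),$$

with $\alpha(0):=1$. By (1), both $\sum\Gamma_i$ and $\sum\Delta_i$ have variance at most $\Pi nF^{1-\varepsilon}$, for any fixed $\varepsilon>0$. Since $\mathbb E\Delta_i\ge cF$, Chebyshev's inequality gives, for $u\le1$,

$$\mathbb P\big(|\hat r_h(X)-r_h(X)|>u\mid X\big)\le\frac{\Pi}{u^2nF^{1+\varepsilon}} .$$

For small $\varepsilon$, Lemma 6.1 shows that $nF^{1+\varepsilon}\ge n^{3\varepsilon}$ outside a rare event. Take $u=n^{-\varepsilon}$, which is $O(h^j)$ for every $j$. By (2) and Jensen's inequality, $\hat r_h(X)$ and $r_h(X)$ are bounded in $\mathbb L^p$ for $h\le1$. Hölder's inequality ends the proof. ∎

### 6.2. Brownian motion in a random tube

Fix a continuous function $w$, the *environment*. A process $z$ on a compact interval has a *tube law* if its two end values lie in $(-1,1)$ and, given these values, $z+w$ is a Brownian bridge conditioned on $\sup|z|<1$. This notion depends only on the increments of $w$. It is preserved by restriction to subintervals. If one end value is deterministic, $z$ is a Markov process.

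We use the following comparison. Suppose that $z$ and $z_0$ have tube laws with the same fixed end values, in environments $w$ and $w_0$ satisfying $|w-w_0|\le\varepsilon$. Then, in the stochastic order,

$$z_0-2\varepsilon\preceq z\preceq z_0+2\varepsilon .\tag{5}$$

To see this, recall that densities on $\mathbb R^k$ satisfying $p_1(x\wedge y)p_2(x\vee y)\ge p_1(x)p_2(y)$ are stochastically ordered [15]. On a finite time grid this condition holds for two constrained bridges with ordered barriers and end values, because $e^{-c(u-u')^2}$ is log-supermodular. Refining the grid gives the same order in continuous time. Comparing $z+w$ with $z_0+w_0\pm\varepsilon$ proves (5). Monotonicity of this kind is used for a single random wall in [12].

Call a block $[4k,4k+4]$ *good* if $|w-w(4k)|\le\varepsilon_0$ on it. Let $\nu(s,t)$ be the number of good blocks contained in $[s,t]$, and put $\theta(s,t)=(1-c_0)^{\nu(s,t)}$.

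**Lemma 6.3.** *There are absolute constants $\varepsilon_0,c_0\in(0,1)$ with the following properties.*

(a) *Under any two tube laws on $[s_1,s_2]$ in the same environment, the laws of $z(t)$ are within $\theta(s_1,t)+\theta(t,s_2)$ in total variation.*

(b) *If $z(s_1)$ is deterministic, then $|\operatorname{Cov}(z(s),z(t))|\le2\theta(s,t)$ for $s\le t$.*

*Proof.* Consider a good block, say $[0,4]$ with $w(0)=0$, and fix $z(0)$ and $z(4)$. At times $1$, $3$ and $4$, the Dirichlet heat kernel of $(-1,1)$ is comparable to $\cos(\pi u/2)\cos(\pi u'/2)$. So in the environment $w_0=0$ the variables $z_0(1)$ and $z_0(3)$ have densities bounded uniformly in the end values.

By (5), for small $\varepsilon_0$, the path $y=z+w$ satisfies $|y(1)|,|y(3)|\le1-2\varepsilon_0$ with probability at least $1/2$. Given such values, the density of $y(2)$ at $u$ is at least $p(y(1),u)\,p(u,y(3))$, where $p$ is the Dirichlet heat kernel of $(-1+\varepsilon_0,1-\varepsilon_0)$ at time $1$. Hence $z(2)$ has density at least $c_0$ on $[-\frac12,\frac12]$, whatever the end values.

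Two tube laws with the same fixed right end value have the same forward transition kernels. Each good block contracts total variation by a factor $1-c_0$. Changing the left end value therefore changes the law of $z(t)$ by at most $\theta(s_1,t)$. Time reversal treats the right end, and mixing over end values gives (a). The same contraction bounds the oscillation of $\mathbb E[z(t)\mid z(s)]$ by $2\theta(s,t)$, which gives (b). ∎

Now let $w$ be a two-sided Brownian motion. Let $\mathcal F_{[s,t]}$ be generated by its increments on $[s,t]$, and put $\mathcal F_t=\mathcal F_{(-\infty,t]}$. Blocks are good independently and with positive probability, so

$$\|\theta(s,t)\|_j\le C_je^{-c_j(t-s)}.\tag{6}$$

Lemma 6.3(a) shows that $m(t)$ and $m_2(t)$ exist and do not depend on the end values or on how the interval grows. They are bounded stationary functionals of the increments of $w$. Each is within $C_je^{-c_jL}$, in $\mathbb L^j$, of an $\mathcal F_{[t-L,t+L]}$-measurable variable. In particular the integral defining $\kappa^2$ converges absolutely.

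The symmetry $w\to-w$ gives $\mathbb Em(t)=0$. The reversal $t\to N-t$ preserves $\int_0^Nm$ and changes the sign of $w(N)-w(0)$. Hence

$$\mathbb E\Big[w(N)\int_0^Nm(t)\,dt\Big]=0 .\tag{7}$$

By scaling, all these facts hold for a tube of half-width $b_i$ around the same $w$. Denote its mean by $m^{(i)}$.

**Lemma 6.4.** *Let the $b_i>0$ be distinct and the $c_i$ not all zero, and put $\bar m=\sum c_im^{(i)}$. Then*
$$\bar\kappa^2:=\lim_{T\to\infty}T^{-1}\operatorname{Var}\int_0^T\bar m(t)\,dt>0 .$$
*In particular $\kappa>0$.*

*Proof.* The idea is that a curved environment pushes the path towards one wall for a long time, and the rest of the path cannot compensate.

Take $w_0(t)=At^2/2$ on $[0,L]$. By the Cameron–Martin formula, its tube law with fixed end values is that of the flat environment, weighted by $\exp(A\int_0^Lz)$. Let $\varphi_A$ be the normalised Dirichlet ground state of $\frac12\partial_u^2+Au$ on $(-1,1)$, with eigenvalue $e_A$, and put $\mu(A)=\int u\,\varphi_A(u)^2du$. By the eigenfunction expansion, the kernel of the semigroup is

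$$e^{e_At}\varphi_A(u)\varphi_A(u')\big(1+O(e^{-ct})\big),\qquad t\ge1,$$

uniformly in $u,u'$. So the mean of $\int_0^Lz$ is $L\mu(A)+O_A(1)$, uniformly in the end values. For half-width $b$, the constant $\mu(A)$ becomes $b\mu(Ab^3)$.

The function $\mu$ is real analytic, because the eigenvalue is simple. It is bounded, it vanishes at $0$, and it tends to $1$ at $+\infty$ by the variational principle. It is therefore not a polynomial, and has infinitely many nonzero Taylor coefficients at $0$. Since $\sum_ic_ib_i^{1+3l}\ne0$ for all large $l$, we can fix $A$ with

$$\bar\mu:=\sum_ic_ib_i\,\mu(Ab_i^3)\ne0 .$$

Choose $\varepsilon>0$ with $2\varepsilon\sum|c_i|\le|\bar\mu|/2$. The event $B=\{\sup_{[0,L]}|w-w_0|\le\varepsilon\}$ has positive probability. By (5), whatever the environment outside $[0,L]$,

$$\Big|\int_0^L\bar m-L\bar\mu\Big|\le L|\bar\mu|/2+C\qquad\text{on }B .$$

Resampling the increments on $[0,L]$ changes $m(t)$ by at most $2\theta(L,t)$ when $t>L$. This bound is independent of $\mathcal F_{[0,L]}$. The same argument applies for $t<0$ and for each half-width. As $\mathbb E\bar m=0$, we get

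$$\big|\mathbb E[\bar m(t)\mid\mathcal F_{[0,L]}]\big|\le Ce^{-c\operatorname{dist}(t,[0,L])}.$$

Thus $\Xi=\int_{\mathbb R}\mathbb E[\bar m(t)\mid\mathcal F_{[0,L]}]\,dt$ satisfies $|\Xi|\ge L|\bar\mu|/2-C$ on $B$, with $C$ independent of $L$. Fix $L$ so large that this bound is positive.

Project $\int_0^{NL}\bar m$ onto the $N$ independent σ-fields $\mathcal F_{[lL,(l+1)L]}$. Bessel's inequality and the last display give $\operatorname{Var}\int_0^{NL}\bar m\ge N\,\mathbb E\Xi^2-O(1)$. Hence $\bar\kappa^2\ge\mathbb E\Xi^2/L>0$. ∎

### 6.3. The bias in the uniform norm

**Proposition 6.5.** *In case (U) there are variables $Z_h=O_*(1)$, not depending on $K$, such that*
$$\sup_{K\in\mathcal K}\big|h^{-2}(r_h(X)-r(X))-Z_h\big|=o_*(1).$$
*If $h_k\to0$ and $h_{j-1}/h_j\to0$, then $(Z_{h_j})_j$ converges stably to the limit in Theorem 3.1.*

*Proof.* Weighting the law of $X$ by $f$ preserves stable convergence and, by Hölder's inequality, the estimates $O_*$ and $o_*$. We may thus take $X$ to be Brownian, and we extend it to $\mathbb R$. Put $T=h^{-2}$, $N=\lfloor T\rfloor$ and $w(t)=X(h^2t)/h$.

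Given $X$, let $Q$ be Wiener measure conditioned on the ball of centre $X$ and radius $h$. The effect of $f$ on the neighbour $X'$ is restored in Step 5. Under $Q$ we have $X'(h^2t)=X(h^2t)+hz(t)$, where $z$ has a tube law on $[0,T]$ and $z(0)=0$.

*Step 1: expansion.* Write $g'_t=g'(h^2t,hw(t))$, and define $g''_t$ likewise. Taylor's formula gives

$$\delta:=I(X')-I(X)=h^3\int_0^Tg'_t\,z(t)\,dt+\frac{h^4}2\int_0^Tg''_t\,z(t)^2dt+O(h^3\Pi).\tag{8}$$

By Lemma 6.3(a) and (6),

$$h^{-2}Q[\delta]=h\int_0^Ng'_t\,m(t)\,dt+\frac{h^2}2\int_0^Ng''_t\,m_2(t)\,dt+O_*(h).\tag{9}$$

*Step 2: martingale approximation.* We use Gordin's method [10]. Let $\xi_k=\int_k^{k+1}m$ and

$$\psi_k=\sum_{i\in\mathbb Z}\big(\mathbb E[\xi_i\mid\mathcal F_k]-1_{i<k}\,\xi_i\big),\qquad d_k=\sum_{i\in\mathbb Z}\big(\mathbb E[\xi_i\mid\mathcal F_{k+1}]-\mathbb E[\xi_i\mid\mathcal F_k]\big).$$

These series converge in every $\mathbb L^j$, by the local approximation of $m$. They satisfy $\xi_k=d_k+\psi_k-\psi_{k+1}$, and $(d_k)$ is a stationary martingale difference sequence.

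Write $d_k=\int_k^{k+1}\eta\,dw$, with $\eta$ predictable and stationary under integer shifts. Since $\int_0^Nm=\sum_{k<N}d_k+\psi_0-\psi_N$, the definition of $\kappa$ and (7) give

$$\mathbb E\int_0^1\eta^2=\kappa^2,\qquad \mathbb E\int_0^1\eta=\mathbb E[d_0w(1)]=0 .\tag{10}$$

On $[k,k+1]$ we have $g'_t=g'_k+hg''_k\,(w(t)-w(k))+O_*(h^2)$ and $g''_t=g''_k+O_*(h)$. Insert these estimates in (9) and sum the terms $g'_k(\psi_k-\psi_{k+1})$ by parts. We obtain

$$h^{-2}Q[\delta]=M_h+h^2\sum_{k=0}^{N-1}g''_k\chi_k+O_*(h),\qquad M_h=h\sum_{k=0}^{N-1}g'_kd_k,\tag{11}$$

where

$$\chi_k=\int_k^{k+1}\Big(\tfrac12m_2(t)+(w(t)-w(k))\,m(t)\Big)dt+(w(k+1)-w(k))\,\psi_{k+1}.$$

Burkholder's inequality in $\mathbb H$ gives $M_h=O_*(1)$.

*Step 3: the drift.* Let $(\zeta_k)$ be any stationary sequence of functionals of the increments of $w$, with moments of all orders. For regular $\varphi$ and $u\le1$,

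$$h^2\sum_{0\le k<uN}\varphi(h^2k,hw(k))\,\zeta_k=\mathbb E\zeta_0\int_0^u\varphi(t,X(t))\,dt+o_*(1).\tag{12}$$

To check this, group the terms in blocks of fixed length $L$. On each block $\varphi$ varies by $o_*(1)$. By the ergodic theorem, the block averages of $\zeta_k$ tend to $\mathbb E\zeta_0$ in every $\mathbb L^j$ as $L\to\infty$.

We now compute $\mathbb E\chi_0$. Put $c(t)=\mathbb E[m(t)w(t)]$. For $t>1$, stationarity gives $\mathbb E[m(t)w(1)]=c(t)-c(t-1)$. Also $\mathbb E[w(1)\psi_1]=\int_1^\infty\mathbb E[m(t)w(1)]\,dt$. Hence

$$\mathbb E\chi_0=\tfrac12\mathbb Em_2(0)+\lim_{L\to\infty}\int_{L-1}^Lc(t)\,dt .$$

Consider a tube law with fixed end values on a large interval. Adding to $w$ a function with derivative $\varepsilon1_{[0,t]}$ weights this law by $e^{-\varepsilon(z(t)-z(0))}$. Gaussian integration by parts shows that the analogue of $c(t)$ on this interval is $-\mathbb E\operatorname{Cov}(z(t),z(t)-z(0))$. Let the interval grow, and then let $t\to\infty$. By Lemma 6.3(b), $c(t)\to-\mathbb E[m_2(0)-m(0)^2]$. Therefore $\mathbb E\chi_0=\beta$, and

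$$h^{-2}Q[\delta]=M_h+\beta\int_0^1g''(t,X(t))\,dt+o_*(1).\tag{13}$$

*Step 4: the limit of $M_h$.* We use the following stable limit theorem ([16] and [11, Section IX.7]). Let $H_n$ be finite-dimensional predictable processes and let $V$ be continuous and adapted. Suppose that, for each $u$, in probability,

$$\int_0^uH_n\,dt\to0,\qquad \int_0^uH_nH_n^{\top}dt\to\int_0^uVV^{\top}dt .$$

Then $\int_0^1H_n\,dX$ converges stably to $\int_0^1V\,dB$, where $B$ is an independent Brownian motion.

Here $M_h=\int_0^1H_h\,dX$, with $H_h(t)=g'_{\lfloor t/h^2\rfloor}\,\eta_h(t)\,1_{t<Nh^2}$ and $\eta_h(t)=\eta(t/h^2)$. For $e,e'\in\mathbb H$, (10) and (12) give

$$\int_0^u\langle H_h,e\rangle\to0,\qquad\int_0^u\langle H_h,e\rangle\langle H_h,e'\rangle\to\kappa^2\int_0^u\langle g'(t,X(t)),e\rangle\langle g'(t,X(t)),e'\rangle\,dt .$$

If $h'\to0$ and $h/h'\to0$, we also have $\int_0^u\langle H_h,e\rangle\langle H_{h'},e'\rangle\to0$. Indeed, replace $\eta_{h'}$ by its averages over consecutive intervals of length $h'^2/L$. The error in $L^2(\mathbb P\otimes dt)$ is uniformly small for large $L$. On each of these intervals the factors involving $g'$ are asymptotically constant. The average of $\eta_h$ over each interval tends to $0$ in $\mathbb L^2$, by (10) and the ergodic theorem. The Cauchy–Schwarz inequality proves the claim.

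So the finite-dimensional projections of $(M_{h_j})_j$ converge stably to those of $\big(\kappa\int_0^1g'(t,X(t))\,dB_j(t)\big)_j$, with independent Brownian motions $B_j$. If the finite-rank projections $P_l$ increase to the identity of $\mathbb H$, then

$$\sup_h\big\|(1-P_l)M_h\big\|_2\le\|d_0\|_4\,\Big\|\sup_{t\le1}\|(1-P_l)g'(t,X(t))\|_{\mathbb H}\Big\|_4\to0 .$$

Hence $Z_h:=\beta\Delta_Lr(X)+\langle\nabla G(I(X)),M_h\rangle$ has the announced limit.

*Step 5: nonlinearity, kernel and density.* By Lemma 6.3(b), the $Q$-variance of the first term of (8) is at most

$$h^6\,\Pi\iint_{0\le s\le t\le T}\theta(s,t)\,ds\,dt=O_*(h^4).$$

The other terms of (8) are $O(h^2\Pi)$. With (13), this gives $Q[\|\delta\|_{\mathbb H}^2]=O_*(h^4)$.

Put $J=r(X')-r(X)=\langle\nabla G(I(X)),\delta\rangle+O(\Pi\|\delta\|_{\mathbb H}^2)$. Then

$$Q[J]=h^2Z_h+o_*(h^2),\qquad Q[J^2]=O_*(h^4).$$

The actual bias is $Q[\omega J]/Q[\omega]$, where $\omega=K(\|z\|_\infty)f(X')/(K(1)f(X))$. The event $\{h\Pi>1\}$ is rare and the bias is at most $\Pi$, so this event can be discarded. Outside it, $\omega$ and $1/\omega$ are bounded and $|\omega-1|\le C(1-\|z\|_\infty+h\Pi)$, uniformly in $K\in\mathcal K$.

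By Lemma 6.1 for Wiener measure, $Q(\|z\|_\infty\le u)\to0$ in probability for each $u<1$. Hence $Q[(\omega-1)^2]=o_*(1)$ uniformly in $K$, and

$$\Big|\frac{Q[\omega J]}{Q[\omega]}-Q[J]\Big|\le C\,Q[J^2]^{1/2}\,Q[(\omega-1)^2]^{1/2}=o_*(h^2).\qquad∎$$

### 6.4. The bias in a Hilbert norm

**Proposition 6.6.** *In case (H),*
$$\sup_{K\in\mathcal K}\big|s(h)^{-1}(r_h(X)-r(X))-\mathcal Lr(X)\big|=o_*(1).$$

*Proof.* Fix $x$. Put $\bar v(y)=\int_0^1v(x+t(y-x))\,dt$ and $\Omega(y)=\int_{\|y-x\|}^\infty uK(u/h)\,du$. Then

$$\langle\Sigma\bar v(y),y-x\rangle=r(y)-r(x),\qquad\nabla\Omega(y)=-K(\|y-x\|/h)\,(y-x).$$

The field $V=\Omega\bar v$ is Lipschitz and has bounded support. Gaussian integration by parts in each eigen-coordinate gives $\mathbb E[\operatorname{tr}(\Sigma DV(X'))]=\mathbb E\langle V(X'),X'\rangle$. This reads

$$\mathbb E\big[K(\|X'-x\|/h)(r(X')-r(x))\big]=\mathbb E\Big[\Omega(X')\big(\operatorname{tr}(\Sigma D\bar v(X'))-\langle\bar v(X'),X'\rangle\big)\Big].$$

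Take $x=X$. On the ball, $\bar v=v(X)+O(h\Pi)$ and $D\bar v=\frac12Dv(X)+O(h\Pi)$. Let $Q$ be the law of $X'$ conditioned on the ball, and let $U=\|X'-X\|/h$. Then

$$r_h(X)-r(X)=s_X\,\big(\mathcal Lr(X)+O(h\Pi)\big),\qquad s_X=h^2\,\frac{Q\big[\int_U^1uK(u)\,du\big]}{Q[K(U)]} .$$

Uniformly in $K\in\mathcal K$, we have $s_X=h^2\big(Q[1-U]+O(Q[(1-U)^2])\big)$.

It remains to evaluate these moments. The function $\Lambda=-\log F_X$ is convex, so for $0<t\le\varepsilon$,

$$\frac{\Lambda(h)-\Lambda(h+\varepsilon h)}\varepsilon\le\frac{\Lambda(h-th)-\Lambda(h)}t\le\frac{\Lambda(h-\varepsilon h)-\Lambda(h)}\varepsilon .$$

The left inequality holds for all $t\in(0,1)$. By Lemma 6.1, outside a rare event both outer terms equal $\gamma\rho h^{-\rho}(1+O(\varepsilon))$. Since $Q(1-U\ge t)=e^{\Lambda(h)-\Lambda(h-th)}$, we get for small $h$

$$Q[1-U]=\frac{h^\rho}{\gamma\rho}\,(1+O(\varepsilon)),\qquad Q[(1-U)^2]=O(h^{2\rho}).$$

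On the rare event, $s_X\le Ch^2$. As $\varepsilon$ is arbitrary, $s_X/s(h)=1+o_*(1)$. ∎

Both propositions show that $(r_h(X)-r(X))/h\to0$ in probability. By Lemma 6.1, the distance from $X$ to a neighbour is asymptotically $h$. Hence $\phi'(0)=0$ at almost every curve where it exists, as stated in the introduction.

### 6.5. End of the proofs

*Theorem 3.1.* Combine Lemmas 6.2 and 6.4 with Proposition 6.5.

*Corollary 4.1.* Put $e_j=h_j^{-2}(\hat r_{h_j}(X)-r(X))$. Then $U_j=e_j+o_{\mathbb P}(1)$. Given $X=x\in A$, the limits of $e_0,\dots,e_k$ form a non-degenerate normal sample. So $(e_0-\bar U)/(S\sqrt{1+1/k})$ converges to Student's law, and $S=O_{\mathbb P}(1)$.

*Theorem 5.1.* The law of $X$ has full support. In case (U), a non-constant $r$ has $\sigma>0$ on a non-empty open set, so $\|Z\|_q>0$. In case (H), integration by parts under $N(0,\Sigma/2)$ gives $\int r\,\mathcal Lr=-\frac12\int\|\nabla r\|^2<0$. The continuous function $\mathcal Lr$ is therefore not identically zero, and again $\|Z\|_q>0$.

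Part (i) follows from Lemma 6.2, the two propositions and uniform integrability.

In part (ii), Lemma 6.1 gives $nF_X(h)\to0$ in probability. So $\hat r_h(X)=0$ with probability tending to one, and it is bounded in $\mathbb L^p$.

For the upper bound in (iii), apply (i) to $h=ch_n^*$ and let $c\downarrow1$. For the lower bound we may pass to subsequences. In view of (ii), it suffices to prove the following two claims, which also force $h\sim h_n^*$.

*First claim: if $h\to0$, then $\liminf R_q(h)/s(h)\ge\|Z\|_q$.* Condition on $X$ and on the number $l$ of sample curves in the ball. If $l\ge1$, these curves are independent, with normalised distances $u_1,\dots,u_l$ to $X$. The conditional mean of $\hat r_h(X)$ equals $r_h(X)$ computed with the kernel

$$K_l(u)=l\,\mathbb E\Big[\frac{K(u)}{K(u)+K(u_2)+\dots+K(u_l)}\ \Big|\ X,l\Big],\qquad 0\le u\le1 .$$

This kernel lies between $\min K/\max K$ and $\max K/\min K$. Its Lipschitz constant is at most that of $K$ divided by $\min K$. So all the $K_l$ belong to one family $\mathcal K$. If $l=0$, the error is $|r(X)|$. Jensen's inequality now gives

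$$R_q(h)^q\ge\mathbb E\min\Big(|r(X)|^q,\ \inf_{K\in\mathcal K}|r_h(X)-r(X)|^q\Big).$$

Divide by $s(h)^q$. Since $r(X)\ne0$ almost surely, the two propositions and Fatou's lemma prove the claim.

*Second claim: if $h\ge c>0$, then $R_q(h)$ does not tend to $0$.* Here $\hat r_h(X)-r_h(X)\to0$ in probability, by Chebyshev's inequality. If $R_q(h)\to0$, then $\mathbb E[(r(X')-r(X))K(\|X'-X\|/h)\mid X]\to0$ in probability. Multiply by $r(X)$, use dominated convergence, and exchange $X$ and $X'$. This gives

$$\mathbb E\big[(r(X')-r(X))^2K(\|X'-X\|/h)\big]\to0 .$$

Hence $r(X')=r(X)$ almost surely on $\{\|X'-X\|\le c\}$. By continuity and full support, $r$ is constant, a contradiction.

*Theorem 5.2.* Part (ii) follows from Lemma 6.2 and Proposition 6.6. For (i), keep the same $w$ for all $i$, so that the ball of radius $b_ih$ becomes a tube of half-width $b_i$. Formula (9) is linear in $(m,m_2)$. Steps 2–4 therefore apply to the combination with coefficients $c_i$, and Step 5 applies to each term. By scaling, the drift constant is $\beta\sum c_ib_i^2$. The variance constant is $\bar\kappa^2$, which is positive by Lemma 6.4. Lemma 6.2 and uniform integrability end the proof. ∎

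## 7. Conclusions and perspectives

For the smooth operators and the two families of curves considered here, Theorem 5.1 answers the question on integrated errors raised in [5]. The small-ball probabilities determine the optimal bandwidth, but their exponent does not determine the error. The geometry of the norm decides whether the bias has a differential expression, which extrapolation removes, or a Gaussian limit, which it does not.

Several questions remain open. We have no closed form for $\beta$, $\kappa$ or $\gamma$ in the uniform norm. The critical range $h\sim h_n^*$ is treated only for independent samples, and only through the lower bound above. We have not studied the fluctuations of the integrated error around its mean, which specification tests require. Finally, we conjecture that for Brownian curves the Gaussian term is present in every $L^s$ norm with $s\ne2$.
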